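# How Hard Is It to Preserve a Decision? Optimal Inapproximability and a Tight Approximation Scheme for Decision-Preserving Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-preserving acquisition (DPA) asks for the cheapest subset of $N$ training examples on which a model-selection protocol, with $M$ candidates and $T$ scenarios, returns the same winners by given margins. The problem is known to be NP-hard. We determine its approximability, both with exact margins and with an additive tolerance. With exact margins, it is NP-hard to tell whether $N^\delta$ examples suffice or every nonempty proper subset changes the winner, and no polynomial-time $o(N)$-approximation exists unless FPT = W[1]. This holds even when choosing between two penalties for one-dimensional ridge regression with one validation example. With tolerance $\varepsilon$, for smooth strongly convex learners in any dimension, we find a design costing at most the optimum in time $2^{O(\sqrt{M\log(MT)}/\varepsilon)}\cdot\mathrm{poly}$. On large pools the time falls to $2^{O(1/\varepsilon)}\cdot\mathrm{poly}$. Unless FPT = W[1], neither exponent can be replaced by one of smaller order.

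## 1 Introduction

A model-selection protocol trains several candidates and compares them in a number of validation scenarios. Its output is a winner for each scenario, and a small part of the training pool may be enough to reproduce that output. Anonymous (n.d.) named the search for the cheapest such part *decision-preserving acquisition* (DPA) and proposed a local search method for it. Their Theorem D.1 shows that computing the optimal cost is NP-hard. The proof encodes weighted Set Cover with linear per-example losses, using one scenario and one parameter for each element to be covered.

That theorem leaves three questions open. Set Cover has a logarithmic approximation, so does DPA have one too? Is DPA hard for ordinary learners and few scenarios? Can a global guarantee be recovered if the margins may shrink slightly? We answer all three.

**Contributions.**

- **Optimal inapproximability.** We strengthen NP-hardness to a gap of $N^\delta$ versus $N$, and we rule out every ratio $o(N)$ unless FPT = W[1]. Keeping the whole pool achieves ratio $N$. The result holds with unit costs, both in the class of Theorem D.1 and for ridge regression with one parameter and one scenario (Theorem 4.1).
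- **Optimal cost under a margin tolerance.** We give a randomized search that loses nothing in cost and at most $\varepsilon$ in each margin. The exponent of its running time does not involve the pool size or the dimension (Theorem 5.5).
- **Matching lower bounds.** Both of our exponents are optimal up to constant factors unless FPT = W[1] (Theorem 5.6). Under the Satisfiability Hypothesis, the joint dependence on $M$ and $T$ is essentially optimal as well (Theorem 5.7).

## 2 Related work

### 2.1 Complexity of training-subset selection

The closest result is Theorem D.1 of Anonymous (n.d.). Its reduction preserves costs, so it inherits the logarithmic inapproximability of Set Cover (Dinur & Steurer, 2014), and it cannot give more. Encodings of Set Cover and Subset Sum also appear in machine teaching (Zhu et al., 2018), and Subset Sum appears in gradient matching (Inane et al., 2026). Padding arguments giving polynomial inapproximability for 0–1 programs are classical (Kann, 1994). Our Theorem 4.1 uses this style of argument. Its additional requirements are that the full pool define the decision and be the only fallback, and that the constraint arise from an ordinary comparison of penalties.

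On the algorithmic side, Moitra & Rohatgi (2023) audit least squares under fractional deletions, with a running-time exponent that grows with the dimension. Recent scalable methods guarantee descent of a proxy objective (Inane et al., 2026) or agreement with a greedy method (Weiner et al., 2026). To our knowledge, no earlier algorithm other than enumeration guarantees optimal cost for DPA.

### 2.2 Influence functions and randomized search

We linearize margins by influence functions (Koh & Liang, 2017), as does the decision-response operator of Anonymous (n.d.). Giordano et al. (2019) control the error of this linearization by weighted sums of gradients and Hessians. Lemma 5.2 is a dimension-free bound of that type. Our search combines steps along violated constraints (Motzkin & Schoenberg, 1954) with restarts of a short random walk (Schöning, 1999). The new ingredient is noise whose covariance equals the quadratic form bounding the linearization error.

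### 2.3 Discrepancy and running-time lower bounds

We round one binary digit at a time (Lovász et al., 1986), using the Gram–Schmidt walk (Bansal et al., 2018) on vectors augmented as in Harshaw et al. (2024). The use of Hadamard matrices to amplify hardness follows Charikar et al. (2011).

We avoid the Exponential Time Hypothesis in view of its recent refutation; see MIT Hardness Group et al. (2026). Deriving exponential lower bounds from FPT ≠ W[1] through a logarithmically rescaled parameter is a known method (Molter, 2026; arXiv:2612.10657, Lemma 3.1).

## 3 Problem Setup

**Designs and Training.** As in Theorem D.1, there is one quality level. A design is a vector $\alpha\in\{0,1\}^N$ with $|\alpha|:=\sum_i\alpha_i\ge n_{\min}\ge1$. Its cost is $C(\alpha)=\sum_ic_i\alpha_i$, where the $c_i$ are positive integers. For weights $\alpha\in[0,1]^N$, candidate $m\in[M]$, with $M\ge2$, returns the minimizer $w_m(\alpha)\in\mathbb R^d$ of
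$$L_m(w;\alpha)=R_m(w)+\frac1N\sum_{i=1}^N\alpha_i\,\ell_{m,i}(w).$$
For ridge regression with penalty $\lambda$, the regularizer is $\frac\lambda2\|w\|^2$ and the loss on $(x,y)$ is $\frac12(\langle x,w\rangle-y)^2$, in both training and validation.

**Margins and Objective.** Scenario $t\in[T]$ has validation functionals $F_{m,t}$, a winner $D(t)$, and a target $\gamma_t\ge0$. For $m\ne D(t)$, put
$$G_{m,t}(\alpha)=F_{m,t}(w_m(\alpha))-F_{D(t),t}(w_{D(t)}(\alpha)).$$
A design is **$\varepsilon$-feasible** if $G_{m,t}(\alpha)\ge\gamma_t-\varepsilon$ for all these pairs. OPT is the least cost of a $0$-feasible design. A **$(\rho,\varepsilon)$-solution** is an $\varepsilon$-feasible design of cost at most $\rho\cdot\mathrm{OPT}$.

**Calibrated Instances.** Fix a rational $\eta\in(0,1)$. An instance is **calibrated** if it has unit costs, $n_{\min}=1$, and
$$\mathrm{gap}_t:=\min_{m\ne D(t)}G_{m,t}(\mathbf 1)>0,\qquad \gamma_t=\eta\,\mathrm{gap}_t\quad\text{for all }t.$$
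This is the margin protocol of the experiments in Anonymous (n.d.). It makes the full pool $\mathbf 1$ feasible. All our lower bounds hold for calibrated instances and every fixed $\eta$.

**Conventions.** Logarithms have base two, and poly denotes a polynomial in the instance size. In lower bounds, $o(x)$ means $x/\omega(x)$ for a computable, nondecreasing, unbounded function $\omega$. The lower bounds apply to bounded-error randomized algorithms when the hypotheses are read for such algorithms.

## 4 Exact Margins and Optimal Inapproximability

The class of Theorem D.1 contains the following *coordinate instances*. There are two models, $T=d$, $F_{m,t}(w)=w_t$, $D\equiv1$, and
$$L_1(w;\alpha)=\tfrac12\|w\|^2,\qquad L_2(w;\alpha)=\tfrac12\|w\|^2-\tfrac1N\Big\langle r+\sum_i\alpha_iv_i,\;w\Big\rangle$$
for integer vectors $r,v_1,\dots,v_N$.

**Theorem 4.1** (All-or-Nothing Hardness)**.** *Fix $\delta\in(0,1)$. Consider calibrated instances with $M=2$ from any one of these classes:*

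1. *coordinate instances whose integers have magnitude $O(N)$;*
2. *coordinate instances with $T=d=2$;*
3. *ridge regression with $d=T=1$, penalties $1$ and $2$, one validation example, all features equal to $1$, and labels in $[-1,1]$.*

*It is NP-hard to distinguish the following cases.*

- ***Yes:*** *some design with at most $N^\delta$ examples has $G_{2,t}\ge\mathrm{gap}_t$ for all $t$.*
- ***No:*** *every design other than the full pool has $G_{2,t}<0$ for some $t$.*

*Moreover, unless FPT = W[1], no polynomial-time algorithm approximates OPT within a factor $o(N)$ on the class.*

The proof is in Appendix A.1.

*Remark* 4.2 (Optimality). For every constant $c$, ratio $N/c$ is achievable in polynomial time: test all designs with at most $c$ examples, and return the full pool if none is feasible. Class 1 shows that the hardness does not depend on large numbers. In class 2 the number of scenarios is minimal, since a single linear inequality with unit costs is solved by sorting.

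## 5 Margin Tolerance and Global Search

We now allow each margin to fall short by $\varepsilon\in(0,1]$. We bound the error of the response operator, use that bound to search over fractional weights, and then round.

**Assumption 5.1** ($\kappa$-Regularity)**.** For a constant $\kappa\ge1$ and all $m,i,t$:

- $R_m$ is $(1/\kappa)$-strongly convex and $\ell_{m,i}$ is convex.
- Each $f\in\{R_m,\ell_{m,i},F_{m,t}\}$ is $C^2$, with $\|\nabla f(0)\|\le\kappa$ and $\|\nabla^2f\|_{\rm op}\le\kappa$ everywhere.
- The Hessians of $R_m$ and $\ell_{m,i}$ are $\kappa$-Lipschitz in operator norm, and $\|\nabla^2\ell_{m,i}\|_F\le\kappa$ everywhere.

This covers ridge regression and $\ell_2$-regularized logistic and softmax regression. The constant depends only on the penalties and on bounds for feature norms and labels. Candidates may use different features.

### 5.1 A Global Bound for the Response Operator

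**Lemma 5.2** (Response Error)**.** *Suppose Assumption 5.1 holds, and let $\Lambda=112\kappa^{13}$. After retraining at any $\beta\in[0,1]^N$, one can compute vectors $\varphi_{m,i}$ and $\zeta_{m,t}$ in the unit ball of $\mathbb R^{d+d^2}$ with the following property. Write $\Phi_me=\frac1N\sum_ie_i\varphi_{m,i}$. For all $\alpha\in[0,1]^N$, with $e=\alpha-\beta$,*
$$\big|F_{m,t}(w_m(\alpha))-F_{m,t}(w_m(\beta))-\Lambda\langle\zeta_{m,t},\Phi_me\rangle\big|\le\Lambda\|\Phi_me\|^2.$$

For a comparison $j=(m,t)$ with $m\neq D(t)$, define
$$g_j=\frac{G_{m,t}-\gamma_t}{2\Lambda},\qquad \hat\varphi_{j,i}=\frac{(\varphi_{m,i},\varphi_{D(t),i})}{\sqrt2},\qquad \hat\zeta_j=\frac{(\zeta_{m,t},-\zeta_{D(t),t})}{\sqrt2},$$
and $\hat\Phi_je=\frac1N\sum_ie_i\hat\varphi_{j,i}$. The stacked vectors have norm at most one, and Lemma 5.2 gives
$$\big|g_j(\alpha)-g_j(\beta)-\langle\hat\zeta_j,\hat\Phi_je\rangle\big|\le\|\hat\Phi_je\|^2.\tag{1}$$

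### 5.2 The Response Walk

On $\mathbb R^N$ we use the inner product $\langle a,b\rangle_N=\frac1N\sum_ia_ib_i$ and its norm $\|\cdot\|_N$. Fix a step size $\tau\in(0,1]$ and a closed convex set $\mathcal P\subseteq[0,1]^N$.

At $\beta\in\mathcal P$, the walk **halts** if $g_j(\beta)\ge-4\tau$ for all $j$. Otherwise it picks $j$ with $g_j(\beta)<-4\tau$ and forms two directions.

- The **drift** $a\in\mathbb R^N$ has entries $a_i=\langle\hat\zeta_j,\hat\varphi_{j,i}\rangle$.
- For the **noise**, let $u_r\in\mathbb R^N$ list the $r$-th coordinates of $\hat\varphi_{j,1},\dots,\hat\varphi_{j,N}$, so that $\sum_r\|u_r\|_N^2\le1$. Take $v=u_r/\|u_r\|_N$ with probability $\|u_r\|_N^2$, and $v=0$ with the remaining probability.

Both directions have $\|\cdot\|_N$-norm at most one, and for every $e$,
$$\langle a,e\rangle_N=\langle\hat\zeta_j,\hat\Phi_je\rangle,\qquad \mathbb E\langle v,e\rangle_N^2=\|\hat\Phi_je\|^2.\tag{2}$$
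The walk draws an independent uniform sign $\sigma$ and moves to the projection of $\beta+\tau(a/2+\sigma v)$ onto $\mathcal P$. Any point of $\mathcal P$ within $\|\cdot\|_N$-distance $\tau^2/4$ of that projection may be used instead.

**Lemma 5.3** (Halting Probability)**.** *Suppose some $\alpha^\star\in\mathcal P$ has $g_j(\alpha^\star)\ge0$ for all $j$. From any starting point in $\mathcal P$, the walk halts within $\lceil2/\tau^2\rceil$ steps with probability at least $\frac12e^{-1/\tau}$.*

The constraints need not be convex, and the bound does not involve $N$, $d$, $M$ or $T$.

### 5.3 Rounding Without Added Cost

**Lemma 5.4** (Rounding)**.** *There is an absolute constant $C_0$ such that, given $\beta\in[0,1]^N$ with $|\beta|$ an integer, one can find in expected polynomial time an $\alpha\in\{0,1\}^N$ with $|\alpha|=|\beta|$, $C(\alpha)\le C(\beta)$, and*
$$g_j(\alpha)\ge g_j(\beta)-\frac{C_0\sqrt{M\log(MT)}}{N}\qquad\text{for all }j.$$

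### 5.4 The Approximation Scheme

**Algorithm 1** Restarted Response Walk

**Require:** a $\kappa$-regular instance and $\varepsilon$. Set $\tau=\varepsilon/(16\Lambda)$ and $N_0=C_0\sqrt{M\log(MT)}/(4\tau)$.

1. **Small pools.** If $N<N_0$, test every design and return the cheapest feasible one.
2. **Budget search.** Otherwise, binary-search over integer budgets $B\le C(\mathbf 1)$, testing each by Steps 3 and 4. Return the cheapest design found.
3. **Walk.** For each $k=n_{\min},\dots,N$, let $\mathcal P_{k,B}=\{\beta\in[0,1]^N:|\beta|=k,\ C(\beta)\le B\}$. If this set is nonempty, run $e^{1/\tau}\cdot\mathrm{poly}$ independent walks in it, each for at most $\lceil2/\tau^2\rceil$ steps.
4. **Round.** If some walk halts, round its endpoint by Lemma 5.4 and accept $B$. Otherwise reject $B$.

Running times count arithmetic operations, function and derivative evaluations, and retraining calls. Appendix A.5 addresses bit complexity.

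**Theorem 5.5** (Optimal Cost with Tolerance)**.** *On a $\kappa$-regular instance that has a feasible design, Algorithm 1 returns a $(1,\varepsilon)$-solution with probability at least $2/3$. Its expected running time is*
$$2^{O_\kappa(\sqrt{M\log(MT)}/\varepsilon)}\cdot\mathrm{poly}.$$
*If $N\ge N_0$, its expected running time is $2^{O_\kappa(1/\varepsilon)}\cdot\mathrm{poly}$.*

By the AM–GM inequality, the first bound is at most $2^{O_\kappa(M/\varepsilon^2)}\cdot\mathrm{poly}$ for every $T$. On a calibrated instance, take $0<\eta'<\eta$ and $\varepsilon\le(\eta-\eta')\min_t\mathrm{gap}_t$. The output then preserves every winner by a margin of $\eta'\,\mathrm{gap}_t$ and costs no more than the optimum for $\eta$.

### 5.5 Matching Lower Bounds

Call an instance **linear** if $R_m=\frac12\|w\|^2$, the per-example losses are linear, and the validation functionals are affine. The next two theorems concern calibrated $\kappa$-regular instances for an absolute constant $\kappa$, and any fixed integer $\rho\ge1$. They therefore apply even when a constant-factor loss in cost is allowed.

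**Theorem 5.6** (Both Exponents Are Optimal)**.** *Unless FPT = W[1], no algorithm finds $(\rho,\varepsilon)$-solutions for $M=2$ in time*

1. *$2^{o(\sqrt{\log(2T)}/\varepsilon)}\cdot\mathrm{poly}$, even on linear instances; or*
2. *$2^{o(1/\varepsilon)}\cdot\mathrm{poly}$, even when $N\ge N_0$.*

The *Satisfiability Hypothesis* (SH) states that, for every $\delta>0$, 3SAT on formulas with $s$ variables and clauses in total has no $2^{O(s^{1-\delta})}$-time algorithm (see MIT Hardness Group et al., 2026).

**Theorem 5.7** (Many Models, or One Validation Example)**.** *Assume SH and fix $\delta\in(0,1)$. No algorithm finds $(\rho,\varepsilon)$-solutions in time*
$$2^{O\left((\sqrt{M\log(MT)}/\varepsilon)^{1-\delta}\right)}\cdot\mathrm{poly}$$
*on either of these classes:*

1. *linear instances with $M=\Theta(N^\mu)$ and $\log T=\Theta(N^\nu)$, for any fixed rationals $\mu\ge0$ and $\nu>0$ with $\mu+\nu<1$;*
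2. *ridge regression with $M=2$, $T=1$, penalties $1$ and $2$, one validation example, and $N\ge N_0$.*

The proofs for this section are in Appendices A.2–A.7.

## 6 Discussion and Limitations

**Role of the tolerance.** The ridge instances of Theorem 4.1 are $2$-regular. Smoothness and good conditioning therefore do not help when margins must be met exactly. Under the same assumptions, for fixed $M$, any fixed positive tolerance permits cost at most OPT in polynomial time.

**Two sources of difficulty.** Nonconvexity of retraining accounts for the exponent $1/\varepsilon$, however many comparisons there are. The extra factor $\sqrt{M\log(MT)}$ comes from the indivisibility of examples, and it disappears on large pools.

**Scope and limitations.** The results are worst-case, and we report no experiments. The dependence on $\kappa$ has not been optimized, so Algorithm 1 is not yet a practical method. Theorem 5.6 establishes optimality of the exponents as uniform bounds; it does not exclude savings in special parameter ranges. Theorem 5.7 covers further ranges, with a loss of $\delta$ in the power. We do not treat several quality levels or nonsmooth losses.

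## 7 Conclusion

With exact margins, no polynomial-time method improves on the approximation ratio of keeping all the data by more than a constant factor, unless FPT = W[1]. With a margin tolerance, influence steps combined with suitable noise and discrepancy rounding reach the optimal cost. The same hypothesis shows that the resulting exponents are optimal.

## References

Anonymous. Which examples preserve decisions? Verified inverse design for model selection. Manuscript under double-blind review, n.d.

N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *STOC*, 2018. arXiv:1708.01079.

M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

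R. Downey and M. Fellows. *Parameterized Complexity*. Springer, 1999.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

R. Giordano, W. Stephenson, R. Liu, M. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.

C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.

V. Kann. Polynomially bounded minimization problems that are hard to approximate. *Nordic Journal of Computing*, 1994.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 1986.

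MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.

H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080, 2026.

T. Motzkin and I. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.

*On problems exactly as hard as FPT = W[1]*. arXiv:2612.10657, 2026.

C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.

U. Schöning. A probabilistic algorithm for k-SAT and constraint satisfaction problems. *FOCS*, 1999.

T. Weiner, E. Azar, and B. Nadler. A fast algorithm for the most influential subset selection problem. arXiv:2612.49371, 2026.

X. Zhu, A. Singla, S. Zilles, and A. Rafferty. An overview of machine teaching. arXiv:1801.05927, 2018.

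# A Proofs

## A.1 Proof of Theorem 4.1 (All-or-Nothing Hardness)

We reduce from Set Cover with at most $k$ sets and from Subset Sum with exactly $k$ summands. Both are NP-hard, and both are W[1]-hard with parameter $k$ (Downey & Fellows, 1999). Each construction has $P\ge1$ *filler* examples, and $P$ is chosen at the end.

**From inequalities to margins.** Let $h_1,\dots,h_T$ be affine functions of $\alpha$ with integer coefficients and $h_t(\mathbf 1)=0$. Choose $r$ and the $v_i$ so that $(r+\sum_i\alpha_iv_i)_t=2h_t(\alpha)+1$. The coordinate instance then has
$$G_{2,t}(\alpha)=\frac{2h_t(\alpha)+1}{N},\qquad \mathrm{gap}_t=\frac1N.$$
For a design $\alpha$, the margin is at least $\mathrm{gap}_t$ if $h_t(\alpha)\ge0$, and it is negative otherwise.

**Class 1.** Let $S_1,\dots,S_n$ cover a nonempty universe, let $k\le n$, and let $d_x$ be the number of sets containing element $x$. Examples $1,\dots,n$ represent the sets, and examples $n+1,\dots,N$ are fillers. Use the functions
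$$\sum_{i:\,x\in S_i}\alpha_i-1-(d_x-1)\alpha_N,\qquad k-\sum_{i\le n}\alpha_i+(n-k)\alpha_N,\qquad \alpha_i-\alpha_f,$$
for all elements $x$, all fillers $f$, and all examples $i\ne f$. Each vanishes at $\mathbf 1$ and has coefficients of magnitude $O(N)$.

Suppose all these functions are nonnegative at a design. If the design contains a filler, the third family forces $\alpha=\mathbf 1$. A design without fillers makes them all nonnegative exactly when it is a cover with at most $k$ sets.

**A padded sum.** Take positive integers $a_1,\dots,a_n$, a target $\theta>0$, and $k\le n$. Add $Z=\sum_ia_i+\theta+1$ to each $a_i$ and $kZ$ to $\theta$, so that every subset with the target sum has exactly $k$ elements. Let $A$ be the new total. We may assume $\theta<A$, since the other cases are trivial. Let $u_1,\dots,u_N$ be the list
$$4a_1,\dots,4a_n,\qquad 1-4\theta,\qquad \underbrace{4A,\dots,4A}_{P},\qquad -4(PA+A-\theta).$$
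Put $S(\alpha)=\sum_i\alpha_iu_i$. Then $S(\mathbf 1)=1$, and $S(\alpha)$ is always $0$ or $1$ modulo $4$.

Suppose $S(\alpha)=1$. The entry $1-4\theta$ must be selected. Let $I\subseteq[n]$ index the selected original entries, let $f$ count the selected copies of $4A$, and let $z$ indicate the last entry. Then
$$\sum_{i\in I}a_i+fA=\theta+z(PA+A-\theta).$$
If $z=1$, every entry is selected. If $z=0$, then $f=0$ and $I$ solves the Subset Sum instance. Conversely, a solution gives a design with $k+1$ examples and $S=1$.

Also, $S(\alpha)=0$ exactly when $S(\mathbf 1-\alpha)=1$. So if there is no solution, every nonempty proper subset has $S\le-3$ or $S\ge4$.

**Class 2.** Use $h_1=S-1$ and $h_2=1-S$.

**Class 3.** Let $U=\max_i|u_i|$. The training examples are $(1,u_i/U)$, and the validation example is $(1,3/(2UN))$. Model $m\in\{1,2\}$ has penalty $m$. Writing $x=|\alpha|/N$, we have $w_m(\alpha)=S/(UN(m+x))$, so
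$$2U^2N^2\,G_{2,1}(\alpha)=\frac{S}{(1+x)(2+x)}\left(3-S\Big(\frac1{1+x}+\frac1{2+x}\Big)\right).$$
The inner sum lies in $[5/6,3/2]$. The right-hand side therefore behaves as follows.

- At the full pool it equals $13/36$.
- If $S=1$ and $x\le1/2$, it is at least $\frac4{15}\cdot\frac32>\frac{13}{36}$.
- If $S\le-3$ or $S\ge4$, it is negative.

**Conclusion.** In every class, provided $N\ge2k+2$, a positive instance yields a design with at most $k+1$ examples that retains the full gaps. A negative instance yields the No case. Choosing $P$ so that $N\ge(2k+2)^{1/\delta}$ gives a polynomial-time reduction and proves NP-hardness.

Given an $N/\omega(N)$-approximation, choose instead the least $P$ with $N\ge2k+2$ and $\omega(N)>k+1$. The algorithm returns fewer than $N$ examples exactly on positive instances. Since $N\le n+f(k)$ for a computable function $f$, this implies FPT = W[1]. □

## A.2 Proof of Lemma 5.2 (Response Error)

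Fix $m$ and $t$ and drop them from the notation. Let $w=w(\beta)$, $H=\nabla^2L(w;\beta)$, and $\Delta=w(\alpha)-w$.

**Bounds at the reference point.** Strong convexity gives $\|H^{-1}\|_{\rm op}\le\kappa$ and $\|w\|\le\kappa\|\nabla L(0;\beta)\|\le2\kappa^2$. Hence $\|\nabla\ell_i(w)\|$ and $\|\nabla F(w)\|$ are at most $3\kappa^3$. Viewing matrices as vectors, set
$$\varphi_i=\frac{(\nabla\ell_i(w),\nabla^2\ell_i(w))}{4\kappa^3},\qquad \zeta=\frac{4\kappa^3}{\Lambda}\big(-H^{-1}\nabla F(w),\,0\big).$$
Both have norm at most one. Write $(p,E)=4\kappa^3\Phi e$ and $s=\|(p,E)\|$. Then $\nabla L(w;\alpha)=p$ and $\nabla^2L(w;\alpha)=H+E$.

**Parameter error.** Strong convexity of $L(\cdot;\alpha)$ gives $\|\Delta\|\le\kappa s$. Its Hessian is $2\kappa$-Lipschitz and its gradient vanishes at $w+\Delta$, so
$$\|p+(H+E)\Delta\|\le\kappa\|\Delta\|^2.$$
It follows that $\|\Delta+H^{-1}p\|\le\kappa(\kappa s^2+\kappa^3s^2)\le2\kappa^4s^2$.

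**Validation error.** By smoothness of $F$,
$$\big|F(w+\Delta)-F(w)+\langle\nabla F(w),H^{-1}p\rangle\big|\le6\kappa^7s^2+\tfrac12\kappa^3s^2\le7\kappa^7s^2=\Lambda\|\Phi e\|^2.$$
Finally, $-\langle\nabla F(w),H^{-1}p\rangle=\Lambda\langle\zeta,\Phi e\rangle$. □

## A.3 Proof of Lemma 5.3 (Halting Probability)

Define the potential
$$\Psi(\beta)=\exp\big(-\|\alpha^\star-\beta\|_N^2/\tau\big).$$
The cube has diameter one in $\|\cdot\|_N$, so $\exp(-1/\tau)\le\Psi\le1$.

**One step.** Suppose the walk moves from $\beta$ to $\beta^+$ using comparison $j$, and let $e=\alpha^\star-\beta$. By (1) and (2),
$$\langle a,e\rangle_N+\mathbb E\langle v,e\rangle_N^2\ge g_j(\alpha^\star)-g_j(\beta)>4\tau.\tag{3}$$
Projection onto $\mathcal P$ does not increase the distance to $\alpha^\star$. The permitted inexactness adds at most $\tau^2/2$ to the squared distance, and $\|a/2+\sigma v\|_N^2\le9/4$. Thus
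$$\|\alpha^\star-\beta^+\|_N^2\le\|e\|_N^2-\tau\langle a,e\rangle_N-2\tau\sigma\langle v,e\rangle_N+3\tau^2.$$

For $|x|\le1$ we have $\cosh(2x)\ge1+2x^2\ge\exp(x^2)$. Average over $\sigma$, apply this inequality with $x=\langle v,e\rangle_N$, and then use Jensen's inequality and (3):
$$\frac{\mathbb E\,\Psi(\beta^+)}{\Psi(\beta)}\ge\exp\big(\langle a,e\rangle_N-3\tau\big)\,\mathbb E\cosh\big(2\langle v,e\rangle_N\big)\ge\exp\big(\langle a,e\rangle_N+\mathbb E\langle v,e\rangle_N^2-3\tau\big)\ge\exp(\tau).$$

**Stopping.** Let $\theta$ be the halting time and $S=\lceil2/\tau^2\rceil$. The process $Z_s=\Psi(\beta_{s\wedge\theta})\exp(-\tau(s\wedge\theta))$ is a submartingale. It is always at most $1$, and $Z_S\le\exp(-\tau S)$ when $\theta>S$. Therefore
$$\exp(-1/\tau)\le\mathbb EZ_S\le\Pr(\theta\le S)+\exp(-2/\tau).$$
The claim follows because $\exp(-1/\tau)\le1/2$. □

## A.4 Proof of Lemma 5.4 (Rounding)

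We use the following result (Bansal et al., 2018, Theorem 1.3 of the arXiv version). Given vectors $b_1,\dots,b_n$ of Euclidean norm at most one, a randomized polynomial-time algorithm outputs $\chi\in\{\pm1\}^n$ such that
$$\mathbb E\exp\Big\langle\theta,\sum_p\chi_pb_p\Big\rangle\le\exp(20\|\theta\|^2)\quad\text{for all }\theta.$$
Throughout, $\varphi_{m,i}$ and $\zeta_{m,t}$ are those of Lemma 5.2 at the input point $\beta$. The constants $C_1,C_2$ below are absolute.

**Balanced signings.** Let $I\subseteq[N]$ have even size. We find $z\in\{0,\pm1\}^N$ with support $I$, with $\sum_iz_i=0$ and $\sum_ic_iz_i\le0$, such that for all $m,t$,
$$|\langle\zeta_{m,t},\Phi_mz\rangle|\le\frac{C_1\sqrt{M\log(MT)}}N,\qquad \|\Phi_mz\|^2\le\frac{C_1\sqrt M}N.\tag{4}$$

Split $I$ into pairs $p=(i,i')$, and put $\delta_{m,p}=(\varphi_{m,i}-\varphi_{m,i'})/2$. Apply the cited result to
$$b_p=\Big(\frac{\delta_{1,p}}{\sqrt{2M}},\dots,\frac{\delta_{M,p}}{\sqrt{2M}},\frac{\mathbf e_p}{\sqrt2}\Big),$$
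where $\mathbf e_p$ is a standard basis vector. Set $z_i=\chi_p$ and $z_{i'}=-\chi_p$. Then $\Phi_mz=2Y_m/N$, where $Y_m=\sum_p\chi_p\delta_{m,p}$.

Each $Y_m$ is subgaussian with variance parameter $80M$. A union bound over the $MT$ pairs $(m,t)$ gives the first part of (4) with probability at least $3/4$.

The vector $\chi$ is itself subgaussian with variance parameter $80$. So the $r$-th coordinate of $Y_m$ satisfies $(\mathbb EY_{m,r}^4)^{1/2}\le C_2\sum_p\delta_{m,p,r}^2$. Summing over $r$ with Minkowski's inequality gives $(\mathbb E\|Y_m\|^4)^{1/2}\le C_2N$. By Markov's inequality,
$$\Pr\big(\|Y_m\|^2>2C_2\sqrt M\,N\big)\le\frac1{4M}.$$
Hence (4) holds with probability at least $1/2$, and we repeat until it does. Replacing $z$ by $-z$ if necessary gives $\sum_ic_iz_i\le0$.

**Passing to a dyadic grid.** Let $L=\lceil\log N\rceil$. The fractional parts $f_i$ of the numbers $2^L\beta_i$ sum to an integer $q$. Among the coordinates with $f_i>0$, round the $q$ cheapest up to the next multiple of $2^{-L}$, and round the others down.

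This preserves the sum and moves each coordinate by at most $1/N$. It does not increase the cost, because choosing the $q$ cheapest minimizes $\sum c_ix_i$ over all $x_i\in[0,1]$ on those coordinates with $\sum x_i=q$.

**Removing digits.** For $l=L,\dots,1$, let $I$ contain the coordinates that are currently odd multiples of $2^{-l}$. Its size is even, since the total is an integer. Add $2^{-l}z^{(l)}$, where $z^{(l)}$ is the signing constructed above for $I$. The point stays in the cube, keeps its sum, does not gain cost, and now has all coordinates in $2^{-(l-1)}\mathbb Z$.

**Conclusion.** The final point $\alpha$ is binary, and $e=\alpha-\beta$ equals $\sum_l2^{-l}z^{(l)}$ plus a vector with entries of magnitude at most $1/N$. By the triangle inequality, $e$ satisfies (4) with a larger absolute constant. Substituting into (1) proves the lemma. □

## A.5 Proof of Theorem 5.5 (Optimal Cost with Tolerance)

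**Small pools.** If $N<N_0$, enumeration is exact and takes time $2^{N_0}\cdot\mathrm{poly}$, which is the first bound.

**Accepted budgets.** Let $N\ge N_0$. A halted walk has all $g_j\ge-4\tau$, and rounding loses at most another $4\tau$. The rounded design thus satisfies $G_{m,t}\ge\gamma_t-16\Lambda\tau=\gamma_t-\varepsilon$. It has $k\ge n_{\min}$ examples and cost at most $B$.

**Rejected budgets.** If $B\ge\mathrm{OPT}$, some $\mathcal P_{k,B}$ contains an optimal design. There are $O(1+\log C(\mathbf 1))$ budget tests. By Lemma 5.3, $e^{1/\tau}\cdot\mathrm{poly}$ repetitions ensure that, with probability at least $2/3$, none of them rejects a budget $B\ge\mathrm{OPT}$.

On this event, the binary search maintains a lower endpoint below OPT, initially $0$, and an accepted upper endpoint, initially $C(\mathbf 1)$. When the two are consecutive integers, the upper one is at most OPT.

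**Running time.** Each projection is a convex quadratic program. The total time is $e^{1/\tau}\cdot\mathrm{poly}(1/\tau)\cdot\mathrm{poly}=2^{O_\kappa(1/\varepsilon)}\cdot\mathrm{poly}$. □

For rational quadratic instances, which include all our lower-bound instances, retraining amounts to solving a rational linear system. The permitted error $\tau^2/4$ lets us approximate $v$ and return each iterate to a fixed dyadic grid inside $\mathcal P_{k,B}$, by the method of Appendix A.4. The same bounds then hold for bit complexity.

## A.6 Proof of Theorem 5.6 (Both Exponents Are Optimal)

We will use *replication*. If every example is replaced by $r$ copies, a design of the new instance trains the same models as a weight vector in $\{0,1/r,\dots,1\}^N$ of the old one, at $r$ times the cost. A lower bound proved for fractional weights therefore survives replication, and we can arrange that the pool has at least $N_0$ examples.

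**Encoding a clique.** Take a $k$-Clique instance with $n\ge k\ge2$ vertices, and let $b=16\lceil\log n\rceil$. Greedily assign to the vertices $u$ codewords $c(u)\in\{0,1\}^b$ at pairwise Hamming distance at least $b/4$. This succeeds in polynomial time, because a ball of radius $b/4$ contains at most a fraction $\exp(-b/8)<1/n$ of the cube.

Call $s\in\{0,1\}^{2b}$ *bad* if it has distance at least $b/8$ from $(c(u),c(v))$ for every ordered pair of adjacent vertices $u,v$. For $z=(z_1,\dots,z_k)\in([0,1]^b)^k$, define
$$h_{i,j,s}(z)=\|(z_i,z_j)-s\|_1-\frac b8\quad(i<j,\ s\text{ bad}),\qquad h_0(z)=-\sum_{i,l}z_{i,l}(1-z_{i,l}).$$
On the cube each $h_{i,j,s}$ is affine, and we extend it affinely to all $z$. Part 1 has a scenario for each $h_{i,j,s}$. Part 2 also has one for $h_0$. In both cases $T\le k^24^b+1$ is polynomial in $n$, and $|h_t(\mathbf 1)|\le2b$.

**The gap.** Put $\Gamma=b/64$. The codewords of a $k$-clique make all $h_t$ nonnegative.

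Suppose there is no $k$-clique. Then every binary $z$ has a bad pair $(z_i,z_j)$. Otherwise each $z_i$ would lie at distance less than $b/8$ from a unique codeword, and the decoded vertices would be pairwise adjacent. Hence some $h_{i,j,s}(z)$ equals $-b/8\le-\Gamma$.

For fractional $z$, either $h_0(z)\le-\Gamma$, or the nearest binary point is within $\ell_1$-distance $2\Gamma$. In the latter case some $h_{i,j,s}(z)$ is at most $2\Gamma-b/8\le-\Gamma$.

**The instance.** There are $kb$ core examples with weights $z$, and $P=1024\rho kb$ fillers with mean weight $y$. Let $N=kb+P$. Model 1 is the winner and has zero losses and zero validation functionals.

For model 2, each core example has loss $-w_l$ on its own coordinate $l$, and each filler has loss $-w_0$. With regularizer $\frac12\|w\|^2$, this gives $w_2(\alpha)=(Py,z)/N$. Substituting for $y$ and $z$ defines functionals $F_{2,t}$ with
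$$G_{2,t}(\alpha)=\theta\big(h_t(z)-y\,h_t(\mathbf 1)+\Gamma/4\big).$$
Take $\theta=1/(N\lceil\sqrt b\rceil)$ in part 1 and $\theta=1/N^2$ in part 2. Set $\varepsilon=\theta\Gamma/2$.

The affine functionals have gradient norm at most $\theta(N\sqrt{2b}+4b)=O(1)$. The quadratic functional in part 2 has Hessian norm $2$ and gradient norm at most $1$ at the origin. So the instance is regular with an absolute constant. Every full-pool gap is $\theta\Gamma/4$.

**Completeness and soundness.** A clique gives a nonempty design with $y=0$ and at most $kb$ examples that retains all gaps.

Without a clique, any design with at most $\rho kb$ examples has $y\le1/1024$. Some margin is then at most $\theta(-\Gamma+\Gamma/8+\Gamma/4)<-\varepsilon$, so the design is not $\varepsilon$-feasible. In part 2 this also holds for fractional weights, and we replicate. The size of any $(\rho,\varepsilon)$-solution therefore decides $k$-Clique.

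**Conclusion.** Let $p=\sqrt{\log(2T)}/\varepsilon$ in part 1 and $p=1/\varepsilon$ in part 2. In both cases $\sqrt{\log n}\le p\le Ck^2\log n$, where $C$ depends only on $\rho$.

Once $n$ exceeds a computable function of $k$, we have $\omega(p)\ge Ck^2$, so time $2^{p/\omega(p)}\cdot\mathrm{poly}$ is polynomial in $n$. Smaller graphs are solved by brute force in time depending only on $k$. Thus $k$-Clique is fixed-parameter tractable, and FPT = W[1]. □

## A.7 Proof of Theorem 5.7 (Many Models, or One Validation Example)

We use the quasilinear PCP of Dinur (2007), followed by the linear-size reductions of Papadimitriou & Yannakakis (1991) and Feige (1998). They give a rational constant $\xi\in(0,1)$ and a polynomial-time map from 3-CNF formulas of size $s_0$ to formulas with $n=s_0\,\mathrm{polylog}(s_0)$ clauses, with these properties:

- Each clause has three distinct variables, and each variable occurs in at most five clauses.
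- Satisfiable formulas remain satisfiable.
- For an unsatisfiable input, every assignment violates at least $\xi n$ clauses.

Under SH, these two cases cannot be distinguished in time $2^{O(n^c)}$ for any $c<1$. For each part, we build in such time an instance with $\sqrt{M\log(MT)}/\varepsilon=\Theta(n)$ in which the size of a $(\rho,\varepsilon)$-solution distinguishes them. We may assume that $n$ is large.

### Part 1

**Residuals.** Use one core example for each variable and two slack core examples for each clause, at most $5n$ in total. Add $P=20\rho n$ fillers, with mean weight $y$. For clause $r$, let
$$q_r(\alpha)=(\text{number of true literals})+(\text{number of selected slacks})-3.$$
This is affine in $\alpha$, and $|q_r(\mathbf 1)|\le2$. Put $z_r(\alpha)=q_r(\alpha)-y\,q_r(\mathbf 1)$, so that $z(\mathbf 1)=0$.

A satisfying assignment gives a nonempty design with at most $5n$ examples and $z=0$. In the unsatisfiable case, a design with at most $5\rho n$ examples has $y\le1/4$. Each violated clause then has $z_r\le-1/2$, so $\|z\|^2\ge\xi n/4$.

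**Competitors.** Choose a power of two $h=\Theta(n^\mu)$ and a perfect square $b=\Theta(n^\nu)$, so that $bh\le n$. Pad $z$ with zeros to a length $n'\le2n$ divisible by $bh$. Divide it into *blocks* of $h$ entries and *groups* of $b$ blocks.

Let $H$ be an $h\times h$ Hadamard matrix. For $m\in[h]$, let $Y_m(\alpha)$ list the inner products of row $m$ of $H$ with the blocks of $z(\alpha)$. Write $Y_m(\alpha)=Y_m(0)+\sum_i\alpha_iv_{m,i}$, and give competitor $m$ the losses $-\langle v_{m,i},w\rangle$. It learns $(Y_m(\alpha)-Y_m(0))/N$.

A core example has $\|v_{m,i}\|\le5$. A filler has $\|v_{m,i}\|\le(2h/P)\sqrt{n'/h}\le1$. Add a winner with zero losses and functionals, so that $M=h+1$.

**Scenarios.** Let $\mathcal N$ be the set of points of $(2\sqrt b)^{-1}\mathbb Z^b$ in the unit ball. The corresponding integer vectors have $\ell_1$-norm at most $2b$, so
$$2^b\le|\mathcal N|\le2^b\binom{3b}{b}\le16^b.$$
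Rounding coordinates toward zero shows that every unit vector is within $1/2$ of $\mathcal N$.

Create a scenario $t=(J,f)$ for each group $J$ and each $f\in\mathcal N$. Then $\log T=\Theta(b)$. Choose affine functionals, with gradient norm at most one, such that
$$G_{m,t}(\alpha)=\varepsilon+\frac{\langle f,Y_m(\alpha)|_J\rangle}N.$$
Here $\varepsilon$ is a rational in $[\Gamma/4,\Gamma/3]$, where $\Gamma=\sqrt{\xi bh/32}\,/N$. Every full-pool gap is $\varepsilon$, and every design with $z=0$ retains it.

**Soundness.** Suppose $\|z\|^2\ge\xi n/4$. There are at most $2n/(bh)$ groups, so some group $J$ has $\|z|_J\|^2\ge\xi bh/8$. Since $H^\top H=hI$,
$$\sum_{m=1}^h\big\|Y_m|_J\big\|^2=h\,\big\|z|_J\big\|^2.$$
Some competitor therefore has $\|Y_m|_J\|^2\ge\xi bh/8$. Some $f\in\mathcal N$ has $\langle f,Y_m|_J\rangle\le-\frac12\|Y_m|_J\|$. That margin is at most $\varepsilon-\Gamma<-\varepsilon$.

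Thus a $(\rho,\varepsilon)$-solution has at most $5\rho n$ examples exactly in the satisfiable case. Finally, $N=\Theta(n)$, $\sqrt{M\log(MT)}/\varepsilon=\Theta(n)$, and the construction takes time $2^{O(n^\nu)}$.

### Part 2

**A bilinear score.** Use one *variable example* for each variable. For each clause and each of its seven satisfying assignments, use a *test example* $r$. Let
$$h_r(\alpha)=\langle W_r,\alpha\rangle+o_r$$
be the number of the clause's variables that agree with this assignment, minus two, extended affinely. The vector $W_r$ is supported on three variables, where its entries are $\pm1$, and $|o_r|\le2$.

Add $P=\lceil240\rho n/(\eta\xi)\rceil$ fillers $r$, with $W_r=0$ and $o_r=V/P$. Summing over tests and fillers, define
$$\mathrm{val}(\alpha)=\sum_r\alpha_rh_r(\alpha).$$
Choose $V$ so that $\mathrm{val}(\mathbf 1)=(1-\xi/4)n/\eta$. Then $|V|\le15n/\eta$ and $N=\Theta(n)$.

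A satisfying assignment, together with its matching tests, gives a design with at most $4n$ examples and $\mathrm{val}=n$.

The contribution of the tests is multilinear, so its maximum over the cube occurs at a binary point. There a satisfied clause contributes at most $1$ and a violated clause at most $0$. In the unsatisfiable case, every $\alpha\in[0,1]^N$ with $|\alpha|\le4\rho n$ therefore has
$$\mathrm{val}(\alpha)\le(1-\xi)n+4\rho n|V|/P\le(1-3\xi/4)n.\tag{5}$$

**Ridge data.** Use a coordinate for each variable and an extra coordinate $0$. Let $s\in(0,1]$ be a rational constant, fixed below.

- Variable example $i$ is $(\mathbf e_i,1)$.
- Test or filler $r$ is $(s\mathbf e_0-W_r,\ 3o_r/(2N))$.
- The validation example is $(\mathbf e_0,1)$.

Features have norm at most $2$ and labels are bounded, so the instance is regular.

**The trained models.** Let $w$ be the ridge solution for penalty $\lambda\in\{1,2\}$ and weights $\alpha\in[0,1]^N$. The constants in the following $O(\cdot)$ terms are absolute. Strong convexity gives
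$$\|w\|\le\Big\|\frac1N\sum_l\alpha_ly_lx_l\Big\|=O(N^{-1/2}).$$
Each variable occurs in at most $35$ tests, so stationarity in coordinate $i\ne0$ gives $w_i=\alpha_i/(\lambda N)+O(N^{-3/2})$. Stationarity in coordinate $0$ reads
$$\Big(\lambda+\frac{s^2}N\sum_r\alpha_r\Big)w_0=\frac sN\sum_r\alpha_r\Big(\langle W_r,w\rangle+\frac{3o_r}{2N}\Big).$$
Substituting for the $w_i$,
$$w_0=\frac s{N^2}\left[\sum_r\alpha_r\Big(\frac{\langle W_r,\alpha\rangle}{\lambda^2}+\frac{3o_r}{2\lambda}\Big)+O\big(s^2N+\sqrt N\big)\right].$$
The validation loss is $\frac12-w_0+O(s^2/N^2)$. Subtracting its value for $\lambda=1$ from its value for $\lambda=2$ gives
$$G_{2,1}(\alpha)=\theta\big(\mathrm{val}(\alpha)+O(s^2N+\sqrt N)\big),\qquad\theta=\frac{3s}{4N^2}.$$
The ratio $N/n$ is bounded independently of $s$. We can therefore fix $s$ so that the error term is at most $\xi n/100$ in magnitude for large $n$.

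**Conclusion.** Model 1 wins on the full pool, and the calibrated target $\gamma$ satisfies
$$\big|\gamma/\theta-(1-\xi/4)n\big|\le\xi n/100.$$
In the satisfiable case, the design with $\mathrm{val}=n$ is feasible, so $\mathrm{OPT}\le4n$.

In the unsatisfiable case, (5) shows that every weight vector with $|\alpha|\le4\rho n$ misses $\gamma$ by at least $\theta(\xi n/2-\xi n/50)$. This exceeds $\varepsilon:=\theta\xi n/4=\Theta(1/n)$. The argument covers fractional weights, so replication gives the required pool size. □
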